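# Quasi-Polynomial Sample Complexity of Additive Index Models under Weak Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasubramanian, Fan and Yang estimate the indices of averages and mixtures of $k$ single index models in $\mathbb R^d$ when the indices have coherence $\psi=O(d^{-1/2})$. We determine how far this condition can be relaxed. We assume Gaussian covariates, equal weights, unknown links, sub-exponential latent responses, and a third-order signal bounded below by a small constant. For $k\asymp d^{1+a}$ indices with $a>0$ and spectral norm $O(\sqrt{k/d})$, the minimax sample complexity is polynomial if and only if $\psi\le\exp(-\Omega(\sqrt{\log d}))$. At every fixed coherence $\psi\le 1/2$, it is $d^{\Theta(\log d)}$. The lower bound is information-theoretic, and it persists when the link is known and a warm start is supplied. For bounded responses and an intermediate range of coherences, we find the exact constant in the exponent. The estimator attaining our upper bounds is not claimed to be computationally efficient.

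## 1 Introduction

When data are pooled from many sources, the response often does not reveal which source produced it. Balasubramanian, Fan and Yang (2018), henceforth BFY, model this by $k$ latent single index models (SIMs) sharing a covariate $X\sim N(0,I_d)$. One observes either the average of the latent responses or one of them chosen at random. With equal weights, both schemes give the additive index model
$$
\mathbb E(Y\mid X)=\frac1k\sum_{j=1}^k\varphi_j(\langle\beta_j,X\rangle). \tag{1}
$$
The aim is to recover the unit vectors $\beta_j$ without knowing the functions $\varphi_j$, possibly with $k>d$.

BFY decompose a third-order moment tensor from a warm start. For large samples, their error bound is of order $k\sqrt{d/n}$ plus an approximation term. They require $k=o(d^{3/2})$, a spectral norm bound on the matrix of indices, and coherence $\max_{i\ne j}|\langle\beta_i,\beta_j\rangle|=O(d^{-1/2})$. For $k\ge 2d$, this is the smallest possible order of the coherence. They caution that weakening it could make the rates inefficient. We quantify that loss for all estimators.

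Suppose that the coherence is at most $\psi$ and the squared spectral norm is at most $\sigma$. The relevant quantity is
$$
L=\frac{\log\sigma}{\log(1/\psi)}. \tag{2}
$$
The indices can cancel one another in all moments of order up to a constant multiple of $L$. A bounded link can agree with a polynomial of that degree on an interval of length proportional to $L$. The indices then stay hidden until some projection of $X$ leaves the interval, and each projection does so with probability $e^{-\Theta(L^2)}$.

**Contributions:** Assume sub-exponential latent responses and third-order signal at least a small constant $\gamma$. For $\psi\le1/2$, $L$ above an absolute constant, and $d$ satisfying the dimension condition (5), we prove that the minimax sample complexity obeys
$$
k^{-1}e^{c_\gamma L^2}\le n^*\le k^2d\,e^{C_\gamma L^2}.
$$
This gives the threshold in the abstract. We also determine the order of the exponent as $\gamma\to0$. It is $L^2\gamma^{-2}$ for averages but only $L^2(\gamma^{-1}\log\gamma^{-1})^{2/3}$ for mixtures.

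For latent responses in $[-1,1]$ and fixed $\gamma<e^{-1/2}$, we prove that $\log n^*\sim L^2/(2\tau_\gamma^2)$, where $\tau_\gamma\in(0,1)$ solves $\tau^3e^{-\tau^2/2}=\gamma$. This result needs (5), $\log(kd)=o(L^2)$ and $\log\log\sigma=o(\log(1/\psi))$.

**Notations:** Throughout, $\xi\sim N(0,1)$, $H_\ell$ is the monic probabilists' Hermite polynomial, and $h_\ell=H_\ell/\sqrt{\ell!}$. We put $\Gamma[g]=\mathbb E[g(\xi)H_3(\xi)]$, which equals $\mathbb Eg'''(\xi)$ for smooth $g$ of moderate growth, and $\|Z\|_{\psi_1}=\sup_{p\ge1}p^{-1}\|Z\|_p$. For a symmetric tensor $T$ of order $\ell$, we write $T(w)=\langle T,w^{\otimes\ell}\rangle$ and denote its Frobenius norm by $\|T\|$. Its operator norm satisfies $\|T\|_{\rm op}=\max_{\|w\|=1}|T(w)|$. For unit vectors, $\operatorname{dist}(u,v)=\min\{\|u-v\|,\|u+v\|\}$. The letters $c,C$ denote positive absolute constants that may vary between occurrences. The models and the estimator are given in §2, the results in §3, and earlier work and open questions in §4 and §5. The proofs are in §A.

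## 2 Model Definition and Estimation

Let $d,k\ge2$ and $Z_j=f_j(\langle\beta_j,X\rangle,\epsilon_j)$ for $j\le k$. The links $f_j$ are measurable, and the noise vector $(\epsilon_j)$ is independent of $X\sim N(0,I_d)$.

**Definition 2.1 (Discordant SIMs).** The response is $Y=k^{-1}\sum_jZ_j$.

**Definition 2.2 (Mixture of SIMs).** The response is $Y=Z_J$, where $J$ is uniform on $\{1,\dots,k\}$ and independent of everything else.

Both models satisfy (1) with the mean functions $\varphi_j(z)=\mathbb Ef_j(z,\epsilon_j)$. From $n$ independent copies of $(X,Y)$, an estimator returns $k$ unit vectors $\hat\beta_j$. Its error is
$$
\operatorname{Err}=\min_{\pi}\max_j\operatorname{dist}(\hat\beta_{\pi(j)},\beta_j),
$$
where $\pi$ ranges over permutations. Let $\mathcal B(\psi,\sigma)$ be the set of $d\times k$ matrices $B$ with unit columns $\beta_j$ such that
$$
\max_{i\ne j}|\langle\beta_i,\beta_j\rangle|\le\psi,\qquad \|B\|_{\rm op}^2\le\sigma .
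$$

### 2.1 Estimation via Higher-Order Tensors

Put $c_{j\ell}=\mathbb E[\varphi_j(\xi)h_\ell(\xi)]$ and $T_\ell=\sum_jc_{j\ell}\beta_j^{\otimes\ell}$. For unit vectors $u,w$, we have $\mathbb E[h_\ell(\langle w,X\rangle)\mid\langle u,X\rangle]=\langle u,w\rangle^\ell h_\ell(\langle u,X\rangle)$. Hence
$$
\mathbb E\big[kYh_\ell(\langle w,X\rangle)\big]=T_\ell(w). \tag{3}
$$
This is the moment identity used by BFY. We apply it over a whole window of orders, because the order at which an index becomes visible depends on its unknown link.

### 2.2 Moment Fitting

**Algorithm 1.** The inputs are the sample, $\psi$, $\sigma$, an integer $D\ge3$ and a number $R\ge D$.

1. For each integer $\ell\in(D,R^3]$, take a $1/(2\ell)$-net $\mathcal N_\ell$ of the unit sphere with at most $(5\ell)^d$ points.
2. Split the sample into $G=\lceil Cd\log R\rceil$ groups of size $\lfloor n/G\rfloor$. For $w\in\mathcal N_\ell$, let $\hat T_\ell(w)$ be the median of the group means of $kYh_\ell(\langle w,X\rangle)$.
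3. Set $\varepsilon=CkR^3\sqrt{G/n}$. Return any $\hat B\in\mathcal B(\psi,\sigma)$ for which there are real numbers $b_{j\ell}$ with
$$
\Big|\sum_jb_{j\ell}\langle\hat\beta_j,w\rangle^\ell-\hat T_\ell(w)\Big|\le\varepsilon\qquad\text{for all }\ell\in(D,R^3],\ w\in\mathcal N_\ell .
$$

If $n<G$ or step 3 is infeasible, the output is arbitrary.

## 3 Main Results

**Assumption 3.1 (Probabilistic Assumptions).** We have $\Gamma[\varphi_j]\ge\gamma>0$ for all $j$, and one of the following three settings holds. The last column defines a scale $\omega$ for each setting.

| Setting | Model | Condition on every $Z_j$ | $\omega$ |
|---|---|---|---|
| I | either | $\lvert Z_j\rvert\le1$ | $\gamma^{1/3}$ |
| II | mixture | $\lVert Z_j\rVert_{\psi_1}\le1$ | $(\gamma/\log\gamma^{-1})^{1/3}$ |
| III | discordant | $\lVert Z_j\rVert_{\psi_1}\le1$ | $\gamma$ |

**Assumption 3.2 (Deterministic Assumptions).** The matrix of indices lies in $\mathcal B(\psi,\sigma)$, where $0<\psi\le1/2$ and $1\le\sigma\le k$.

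BFY state their tail condition for $Y$. It follows from Assumption 3.1, so our lower bounds apply under their condition too. Our upper bounds use the componentwise form. The choice $\sigma=k$ imposes no spectral restriction, while the restriction of BFY is
$$
\sigma=\big(1+C_1\sqrt{k/d}\big)^2 . \tag{4}
$$

For a given model and setting, let $n^*$ be the least $n$ for which some estimator has $\operatorname{Err}\le1/10$ with probability at least $3/4$, uniformly under Assumptions 3.1 and 3.2.

### 3.1 Lower Bound

The construction needs enough dimensions:
$$
d\ge\max\Big\{\frac{4k}{\sigma},\ \frac{64(\log_2\sigma)^2}{\psi^2}\Big\}. \tag{5}
$$
The first requirement is automatic under (4) when $C_1\ge2$.

**Theorem 3.3 (Minimax Lower Bound).** There are absolute constants $c,\gamma_0,L_0>0$ with the following property. Suppose that $\gamma\le\gamma_0$, $L\ge L_0$, (5) holds, and
$$
n\le k^{-1}\exp(cL^2/\omega^2).
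$$
In each setting there is a link $f$ satisfying Assumption 3.1, with a smooth and compactly supported mean function, such that the following hold when $f_1=\dots=f_k=f$.

(a) For every estimator there is $B\in\mathcal B(\psi,\sigma)$ under which, with probability at least $3/4$, at least $k/3$ of the indices satisfy $\max_i|\langle\hat\beta_i,\beta_j\rangle|\le\psi$. On this event, $\operatorname{Err}\ge1$.

(b) In settings I and III, there is a fixed matrix $B^0$ with the following property. For every $\delta\in(0,1/2]$ and every estimator, there is $B\in\mathcal B(\psi,\sigma)$ with $\max_j\|\beta_j-\beta_j^0\|\le\delta$ under which $\operatorname{Err}\ge\delta/2$ with probability at least $2/5$.

The link $f$ depends on the parameters, but the estimator may know it. Part (b) says that the error of a warm start cannot be reliably reduced below half its radius. Since bounded mixtures belong to setting II, part (b) also holds there with $\gamma^{1/3}$ in place of $\omega$.

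### 3.2 Upper Bound

The matching upper bound rests on the fact that a link with third-order signal must also have a detectable coefficient of high order.

**Theorem 3.4 (Hermite Tails).** Let $\Gamma[\varphi]\ge\gamma$ with $0<\gamma\le1$, and let $D\ge3$ be an integer. Then
$$
\max_{D<\ell\le R^3}\big|\mathbb E[\varphi(\xi)h_\ell(\xi)]\big|\ge e^{-R^2/4} \tag{6}
$$
in each of the following cases.

(a) $|\varphi|\le1$ and $R=4D/\gamma^{1/3}$.

(b) $\|\varphi(\xi)\|_{\psi_1}\le1$ and $R=CD/\gamma$.

(c) $|\varphi|\le1$, $\gamma<e^{-1/2}$ and $R=D/\tau$, where $0<\tau<\tau_\gamma$ and $D\ge D_0(\gamma,\tau)$.

**Theorem 3.5 (Rate of Convergence).** Let Assumptions 3.1 and 3.2 hold with $\gamma\le1/2$. Run Algorithm 1 with the inputs specified in §A.6, after clipping the responses in setting II. With probability at least $1-e^{-2d}$,
$$
\operatorname{Err}\le k\sqrt{d/n}\,\exp\big(C(1+L)^2/\omega^2\big).
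$$

Consequently, if $\gamma\le\gamma_0$, $L\ge L_0$ and (5) holds, then
$$
k^{-1}\exp(cL^2/\omega^2)\le n^*\le k^2d\,\exp(CL^2/\omega^2). \tag{7}
$$

**Corollary 3.6 (Thresholds).** Fix $\gamma\le\gamma_0$, let (4) hold with a fixed $C_1\ge2$, and let $d\to\infty$. In every setting:

(a) If $k\asymp d^{1+a}$ with $a>0$ fixed, then $n^*=d^{O(1)}$ if and only if $\log(1/\psi)=\Omega(\sqrt{\log d})$. For fixed $\psi$, we have $n^*=d^{\Theta(\log d)}$.

(b) If $\psi$ is fixed and $d\le k\le d^{3/2}$, then $n^*=d^{O(1)}$ if and only if $\log(k/d)=O(\sqrt{\log d})$.

*Proof.* Each criterion is equivalent to $L^2=O(\log d)$, which suffices by Theorem 3.5. If it fails, then $L^2/\log d\to\infty$ along a subsequence. Along that subsequence $\psi=d^{-o(1)}$, so (5) holds and (7) applies. The claim for fixed $\psi$ in (a) also follows from (7). ∎

**Remark 3.7.** The bounds of BFY have the same form for the two models, whereas (7) separates them. Take $k\asymp d^{1+a}$ and $\psi=d^{-b}$ under (4), with $b<1/2$ and $a/b>L_0$. In setting III, polynomially many samples suffice exactly when $\gamma\gtrsim(\log d)^{-1/2}$. In setting II, the condition is only $\gamma\gtrsim(\log d)^{-3/2}\log\log d$. The reason is that clipping a mixture response clips the latent response itself, while clipping an average does not.

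### 3.3 The Exact Exponent

**Theorem 3.8.** Consider either model in setting I, with fixed $\gamma\in(0,e^{-1/2})$. Along any sequence of parameters satisfying (5), $\log(kd)=o(L^2)$ and $\log\log\sigma=o(\log(1/\psi))$, we have
$$
\log n^*=\frac{1+o(1)}{2\tau_\gamma^2}\left(\frac{\log\sigma}{\log(1/\psi)}\right)^2,
\qquad\text{where } \tau_\gamma^3e^{-\tau_\gamma^2/2}=\gamma,\quad \tau_\gamma\in(0,1).
$$

For example, let $k\asymp d^{1+a}$, let (4) hold with $C_1\ge2$, and let $\psi=\exp(-(\log d)^b)$ with $0<b<1/2$. Then $\log n^*\sim a^2(\log d)^{2-2b}/(2\tau_\gamma^2)$.

## 4 Related Work

The guarantees of BFY build on the analyses of tensor power iteration by Anandkumar, Ge and Janzamin (2014) and Sun et al. (2017). For dense indices, these analyses also assume coherence near $d^{-1/2}$. Klusowski and Barron (2017) give minimax lower bounds for estimating a sum of ridge functions in prediction loss. Our results concern recovery of the indices.

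Goel et al. (2020) and Oko et al. (2024) prove statistical query lower bounds for sums of ridge functions. Closer to our construction, Diakonikolas, Kane and Sun (2023) use separated spherical designs to cancel low-order moments in mixtures of linear classifiers. Their barrier is computational, and they contrast it with a polynomial information-theoretic sample complexity. Theorem 3.3 shows that with other bounded links, the barrier applies to every estimator. Regev and Vijayaraghavan (2017) used moment matching to prove an analogous separation threshold for Gaussian location mixtures.

Tail bounds for bounded functions go back to Dinur, Friedgut, Kindler and O'Donnell (2007), whose extremal example is a Chebyshev polynomial of one Gaussian variable. Our bounded link adapts that example. O'Donnell and Zhao (2016, Corollary 3.8) show that a function $\varphi$ with values in $[-1,1]$ has Hermite mass at least $\exp(-O(D^2)/\operatorname{Var}\varphi)$ above degree $D$. Thus the order $e^{-\Theta(D^2)}$ in Theorem 3.4 is known for bounded functions. What we add there is the dependence on the third-order signal, the sub-exponential case, and the constant in part (c).

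Lemma A.1 uses standard codes, and the use of BCH codes for limited independence follows Alon, Babai and Itai (1986). Lemma A.3 uses the classical interpolation method for Bernstein-type inequalities (Boas, 1954, Chapter 11). For the median of means, see Lugosi and Mendelson (2019).

## 5 Discussion

Under our assumptions and polynomial overcompleteness, the coherence condition of BFY can be weakened to $\exp(-\Theta(\sqrt{\log d}))$ at a polynomial cost in samples, and no further.

We have not determined the polynomial factors in (7), or the constant in the exponent when $\psi$ is fixed. We also do not know the computational cost of recovery between coherence $d^{-1/2}$ and the statistical threshold.

## A Proofs of Main Results

### A.1 Indices with Matching Moments

**Lemma A.1.** Let $L\ge L_0$ and $s=\log_2\sigma$. There are integers $m$ and $D$ with
$$
\frac{8s}{\psi^2}\le m\le\frac{32s^2}{\psi^2},\qquad D\ge\max\Big\{\frac L{32},\ \frac{s}{\log_2(6s/\psi)}\Big\}-3,
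$$
such that the following holds. For every integer $r\in[s-1,2s]$, there is a set $\mathcal C\subset\{\pm1\}^m$ of size $2^r$ for which

1. $|\langle y,y'\rangle|\le\psi m$ for distinct $y,y'\in\mathcal C$;
2. any $D$ coordinates of a uniform element of $\mathcal C$ are independent uniform signs.

*Proof.* Put $b=\log_2(1/\psi)\ge1$, so that $s=bL\ge L_0$. For $g_1,\dots,g_m\in\mathbb F_2^r$, let
$$
\mathcal C=\{((-1)^{x\cdot g_i})_{i\le m}:x\in\mathbb F_2^r\}.
$$
The size claim and property 1 hold if $|\sum_i(-1)^{x\cdot g_i}|\le\psi m$ for all $x\ne0$. Property 2 holds if no nonempty set of at most $D$ of the $g_i$ sums to zero. We give two constructions and use the one with the larger $D$.

*Random codes.* Let $m=\lceil8s/\psi^2\rceil$ and $D=\lfloor L/32\rfloor$, and draw the $g_i$ independently and uniformly. By Hoeffding's inequality, the first requirement fails with probability at most $2^{2s+1}e^{-4s}<1/2$. Since $32em/L\le288e\,b\,4^b\le2^{13b}$, the second fails with probability at most
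$$
2^{-r}(em/D)^D\le2^{1-s}(32em/L)^{L/32}\le2^{1-s+13s/32}<1/2.
$$

*Dual BCH codes.* Let $q=2^t$ be the least power of two that is at least $(4s/\psi)^2$. Put $m=q-1$ and $w=\lfloor r/t\rfloor$. Let $\mathcal P_w$ consist of the polynomials $\sum_{i=1}^wa_ix^{2i-1}$ over $\mathbb F_q$. Choose an $\mathbb F_2$-subspace $\mathcal P$ of dimension $r$ with $\mathcal P_w\subseteq\mathcal P\subseteq\mathcal P_{w+1}$. As the $g_i$, take the functionals $P\mapsto\operatorname{Tr}P(x)$ on $\mathcal P$, for $x\in\mathbb F_q\setminus\{0\}$.

Weil's bound states that $|\sum_{x\in\mathbb F_q}(-1)^{\operatorname{Tr}P(x)}|\le(\deg P-1)\sqrt q$ when $\deg P$ is odd (Lidl and Niederreiter, 1997, Theorem 5.38). The first requirement follows because $t\ge4$ and
$$
\frac{2w\sqrt q+1}{q-1}\le\frac{2r}{\sqrt q}\le\psi.
$$
Suppose that the functionals indexed by a set $A$ sum to zero. Then $\sum_{x\in A}x^i=0$ for odd $i<2w$, and by squaring, for all $1\le i\le2w$. The Vandermonde determinant rules out $1\le|A|\le2w$. We may therefore take $D=2\lfloor(s-1)/t\rfloor$. This is large enough because $t\le2\log_2(6s/\psi)$. ∎

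### A.2 Locally Polynomial Links

In the discordant model, call a link *$(D,R)$-polynomial* if it is noiseless and agrees on $|z|\le R-1$ with a polynomial of degree at most $D$. In the mixture model, use the same term if the link takes finitely many values and the probability of each value agrees on $|z|\le R-1$ with such a polynomial.

**Lemma A.2.** Let $N\ge3$ be odd, $0<\tau<1$ and $R=N/\tau$. In each setting there is a link that obeys the tail condition and has a smooth, compactly supported mean function $\varphi$. It is $(N,R)$-polynomial in setting I and $(3N,R)$-polynomial in settings II and III. For $\tau$ below an absolute constant,
$$
\Gamma[\varphi]\ge\tau^3/2\ \ \text{(I)},\qquad \Gamma[\varphi]\ge\tau^3\log(1/\tau)\ \ \text{(II)},\qquad \Gamma[\varphi]\ge\tau\ \ \text{(III)}.
$$
In setting I, we also have $\Gamma[\varphi]\to\tau^3e^{-\tau^2/2}$ as $N\to\infty$ for each fixed $\tau$.

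*Proof.* The function $S(z)=\sin(N\arcsin(z/R))$ is, up to sign and scaling, the $N$-th Chebyshev polynomial. Its expansion is
$$
S(z)=\sum_{i\ge0}\frac{(-1)^ia_iz^{2i+1}}{(2i+1)!},\qquad a_i=\tau^{2i+1}\prod_{l=1}^i\Big(1-\frac{(2l-1)^2}{N^2}\Big)\in[0,\tau^{2i+1}].
$$
Using this and $|\sin N\theta|\le N|\sin\theta|$, we obtain on $[-R,R]$
$$
|S|\le\min\{1,\tau|z|\},\qquad |S-\tau z|\le\tau^3e^{|z|},\qquad |S-\tau z+a_1z^3/6|\le\tau^5e^{|z|}.
$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one for $|z|\le R-1$ and zero for $|z|\ge R$. Since $1/R\le\tau$, Gaussian tail bounds give $\Gamma[\chi z]=O(\tau^4)$ and $\Gamma[\chi z^3]=6+O(\tau^4)$.

*Setting I.* Take $\varphi=-\chi S$. In the discordant model, let $Z=\varphi(z)$. In the mixture, let $Z=\pm1$ with probabilities $(1\pm\varphi(z))/2$. Then $\Gamma[\varphi]=a_1+O(\tau^5)$, and $a_1\ge8\tau^3/9$. For fixed $\tau$, dominated convergence gives $\Gamma[\varphi]\to\Gamma[-\sin\tau z]=\tau^3e^{-\tau^2/2}$.

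*Setting II.* Put $M=\log(1/\tau)$. Let $Z=\pm M$ with probabilities $\chi S^2(1\pm S)/2$, and let $Z=0$ otherwise. Then $\mathbb P(Z\ne0)\le\tau^2$, so $\|Z\|_p/p\le(M/p)e^{-2M/p}\le1$. The mean function is $\varphi=M\chi S^3$, and $\Gamma[\varphi]=M(6\tau^3+O(\tau^5))$.

*Setting III.* Take $Z=\varphi(z)=\chi(z)z^2S(z)/2$. The bound $\|\xi^2\|_p\le2p$ gives $\|Z\|_{\psi_1}\le1$, and $\Gamma[\varphi]=3\tau+O(\tau^3)$. ∎

### A.3 Hermite Tail Bounds

**Lemma A.3.** Let $0<\tau\le1$. If $g$ is entire, $|g(z)|\le e^{\tau|z|}$ on $\mathbb C$, and $|g|\le1$ on $\mathbb R$, then $|\Gamma[g]|\le\tau^3e^{-\tau^2/2}$.

*Proof.* Put $\lambda(t)=t^3e^{-t^2/2}$ and $x_j=(j+\frac12)\pi/\tau$. Expand $\lambda(t)=\sum_{j\ge0}b_j\sin(x_jt)$ in this orthogonal basis of $L^2[0,\tau]$. Two integrations by parts, with $\lambda(0)=\lambda'(0)=0$, give
$$
(-1)^jb_j=\frac2{\tau x_j^2}\int_0^\tau\lambda''(t)\big(1-(-1)^j\sin(x_jt)\big)\,dt .
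$$
This is nonnegative, since $\lambda''(t)=t(1-t^2)(6-t^2)e^{-t^2/2}\ge0$ on $[0,1]$. As $b_j=O(j^{-2})$, the series converges uniformly to $\lambda$ on $[-\tau,\tau]$. Taking $t=\tau$ gives $\sum_j|b_j|=\lambda(\tau)$.

Since $\Gamma[e^{itz}]=-i\lambda(t)$, the identity
$$
\Gamma[g]=-\tfrac12\sum_jb_j\big(g(x_j)-g(-x_j)\big)
$$
holds for $g(z)=e^{itz}$ with $|t|\le\tau$. It extends to integrable superpositions of these functions.

For general $g$ and $0<\eta<1$, the function $g_\eta(z)=g((1-\eta)z)\sin(\eta\tau z)/(\eta\tau z)$ is square integrable on $\mathbb R$ and has exponential type at most $\tau$. By the Paley–Wiener theorem, it is such a superposition. Hence $|\Gamma[g_\eta]|\le\lambda(\tau)$. Let $\eta\to0$ and use dominated convergence. ∎

*Proof of Theorem 3.4.* We use two classical inequalities. The first is $|h_\ell(z)|\le e^{z^2/4}$ for real $z$ (Indritz, 1961). The second follows from V. A. Markov's coefficient inequality (see Rivlin, 1990): a real polynomial $q$ of degree at most $D$ satisfies
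$$
|q^{(j)}(0)|\le(D/R)^j\max_{[-R,R]}|q|\qquad\text{for all }j\ge0. \tag{8}
$$

Write $c_\ell=\mathbb E[\varphi(\xi)h_\ell(\xi)]$ and $\tau=D/R\le1$. In all cases $|c_\ell|\le2$. Suppose that (6) fails. For $0<\rho<1$, define
$$
\varphi_\rho(z)=\mathbb E\varphi\big(\rho z+\sqrt{1-\rho^2}\,\xi\big)=\sum_{\ell\ge0}\rho^\ell c_\ell h_\ell(z),\qquad p=\sum_{\ell\le D}\rho^\ell c_\ell h_\ell .
$$
Splitting the remaining terms at $\ell=R^3$ gives
$$
\max_{[-R,R]}|\varphi_\rho-p|\le\frac{\rho^{D+1}+2e^{R^2/4}\rho^{R^3}}{1-\rho}. \tag{9}
$$
For $\rho=1/2$, the right side is at most one. Also, since $D\ge3$,
$$
\rho^3\gamma\le\Gamma[p]=\mathbb Ep'''(\xi)=\sum_{i\ge0}\frac{p^{(2i+3)}(0)}{2^i\,i!}. \tag{10}
$$

(a) Take $\rho=1/2$. Then $|p|\le2$ on $[-R,R]$. By (8) and (10), $\gamma/8\le2\tau^3e^{\tau^2/2}<4\tau^3=\gamma/16$, a contradiction.

(b) Take $\rho=1/2$, fix $z$, and put $a=1+z^2$. The density of $N(z/2,3/4)$ relative to $N(0,1)$ is at most $(4/3)^{1/2}e^{z^2/2}\le e^{a/2}$. Jensen's inequality gives
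$$
|\varphi_\rho(z)|^a\le e^{a/2}\,\mathbb E|\varphi(\xi)|^a\le(\sqrt e\,a)^a.
$$
By (9), $|p(z)|\le3(1+z^2)$ on $[-R,R]$. Since $h_\ell'=\sqrt\ell\,h_{\ell-1}$, the functions $p,p',p''$ are bounded by $C$ on $[-1,1]$. The polynomial $q(z)=(p(z)-p(0)-p'(0)z)/z^2$ is therefore bounded by $C$ on $[-R,R]$.

Now (8) gives $|p^{(j)}(0)|=j(j-1)|q^{(j-2)}(0)|\le Cj^2\tau^{j-2}$ for $j\ge2$, and (10) yields $\gamma\le C\tau$. This is a contradiction when the constant in the definition of $R$ is large enough.

(c) Fix $\rho<1$ with $\rho^3\gamma>\tau^3e^{-\tau^2/2}$. Suppose that (6) fails for a sequence of functions with $D\to\infty$, and let $p_D$ be the associated polynomials. By (9), $|p_D|\le1+o(1)$ on $[-R,R]$. By (8), $|p_D^{(j)}(0)|\le(1+o(1))\tau^j$ uniformly in $j$.

A subsequence therefore converges locally uniformly to a function $g$ satisfying the hypotheses of Lemma A.3. Since $|p_D(z)|\le2e^{|z|}$ for large $D$, dominated convergence and (10) give $\Gamma[g]\ge\rho^3\gamma$. This contradicts Lemma A.3. ∎

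### A.4 Stability of High-Order Decompositions

**Lemma A.4.** There are integers $D_1,D_2\ge3$, depending only on $L$, with $D_a\le aL+C\log(L+2)$ for $a=1,2$, such that the following holds. Let $(u_j),(v_j)\in\mathcal B(\psi,\sigma)$, and let $\Delta=\sum_jb_ju_j^{\otimes\ell}-\sum_jb_j'v_j^{\otimes\ell}$ with arbitrary real coefficients. Then for every $i$,
$$
|b_i|\min_j\operatorname{dist}(u_i,v_j)\le
\begin{cases}8\ell\sqrt k\,\|\Delta\|_{\rm op}&\text{if }\ell>D_1,\\ 8\ell\,\|\Delta\|_{\rm op}&\text{if }\ell>D_2.\end{cases}
$$

*Proof.* Let $\nu$ be the least even integer that is at least $L+2$. Let $D_a\ge3$ be the least integer such that
$$
64\ell^2(0.9)^{\ell-2-a\nu}\le1\qquad\text{for all }\ell>D_a. \tag{11}
$$
The stated bound on $D_a$ follows.

The Gram matrix of the tensors $u_j^{\otimes\nu}$ has row sums at most $1+\psi^{\nu-2}\sigma\le2$, and the same holds for the $v_j$. So the Gram matrix $W$ of all $2k$ tensors has nonnegative entries and $\|W\|_{\rm op}\le4$.

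*Clusters.* Pair $u_i$ with $v_j$ when $|\langle u_i,v_j\rangle|>0.9$. Each vector has at most one partner, since two partners would have absolute inner product above $2(0.9)^2-1>\psi$. Change signs so that paired vectors have positive inner product, adjusting the $b_j'$ accordingly.

Call the pairs and the unpaired vectors *clusters*. Write $\Delta=\sum_Ax_A$, where $x_A$ collects the terms of cluster $A$. If $u_i\in A$, then
$$
\|x_A\|\ge|b_i|\min_j\operatorname{dist}(u_i,v_j)/\sqrt2. \tag{12}
$$
For a singleton this holds because $\operatorname{dist}\le\sqrt2$. For a pair with inner product $t$, it follows from $\|x_A\|\ge|b_i|\sqrt{1-t^{2\ell}}\ge|b_i|\sqrt{1-t}$.

For $A=\{u,v\}$, write
$$
x_A=\alpha\,\frac{u^{\otimes\ell}+v^{\otimes\ell}}2+\alpha'\,\frac{u^{\otimes\ell}-v^{\otimes\ell}}{\|u-v\|}.
$$
A singleton is treated as the case $u=v$, in which the second term is omitted. The two displayed tensors are orthogonal and have norms at least $1/\sqrt2$ and $1$. Hence $|\alpha|\le\sqrt2\|x_A\|$ and $|\alpha'|\le\|x_A\|$. The second tensor is the average over the segment $[u,v]$ of a unit directional derivative of $w\mapsto w^{\otimes\ell}$. Therefore
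$$
|\langle\Delta,x_A\rangle|\le(\sqrt2+\ell)\|\Delta\|_{\rm op}\|x_A\|\le2\ell\,\|\Delta\|_{\rm op}\|x_A\|. \tag{13}
$$

*Interactions.* For $A\ne A'$, let $\mu_{AA'}\le0.9$ be the largest absolute inner product between a member of $A$ and a member of $A'$. By bilinearity, $|\langle w,w'\rangle|\le\mu_{AA'}$ on the product of the two segments. On this product, the function $\langle w,w'\rangle^\ell$ is bounded by $\mu_{AA'}^\ell$. Its unit directional derivatives in either variable are bounded by $\ell\mu_{AA'}^{\ell-1}$, and its mixed derivatives by $\ell^2\mu_{AA'}^{\ell-2}$. Thus
$$
|\langle x_A,x_{A'}\rangle|\le4\ell^2\mu_{AA'}^{\ell-2}\|x_A\|\|x_{A'}\|. \tag{14}
$$

*The case $\ell>D_1$.* Each cluster has at most two members, so entrywise comparison with $W$ gives
$$
\sum_{A\ne A'}\mu_{AA'}^\nu\|x_A\|\|x_{A'}\|\le8\sum_A\|x_A\|^2.
$$
Combining this with (11), (13) and (14),
$$
\tfrac12\sum_A\|x_A\|^2\le\|\Delta\|^2=\sum_A\langle\Delta,x_A\rangle\le2\ell\,\|\Delta\|_{\rm op}\sqrt{2k}\,\Big(\sum_A\|x_A\|^2\Big)^{1/2}.
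$$
Together with (12), this proves the first bound.

*The case $\ell>D_2$.* For a unit vector $w$, the bound $\|W\|_{\rm op}\le4$ gives $\sum_{w'}\langle w,w'\rangle^{2\nu}\le4$, where $w'$ runs over all $2k$ vectors. Hence $\sum_{A'\ne A}\mu_{AA'}^{2\nu}\le8$. Choose $A$ to maximize $\|x_A\|$. By (11) and (14), $\langle\Delta,x_A\rangle\ge\|x_A\|^2/2$. Then (13) gives $\|x_A\|\le4\ell\|\Delta\|_{\rm op}$, and (12) completes the proof. ∎

### A.5 Proof of Theorem 3.3

**The indices.** Take $m$ and $D$ from Lemma A.1. For large $L_0$, we have $\psi^{-2}\le m\le32s^2\sigma^{2/L}\le\sigma$. Let $K=2^r$ be the largest power of two not exceeding $\min\{\sigma m,k\}$. Then $\sigma/2<K\le\sigma^2$, so the lemma supplies a set $\mathcal C$ of size $K$.

Choose $\lceil k/K\rceil$ disjoint blocks of $m$ coordinates. They fit in $\mathbb R^d$ by (5). Indeed, if $\sigma m\le k$, they use at most $2k/\sigma+m\le d$ coordinates. Otherwise there are at most two blocks, and $2m\le d$.

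Call the first $\lfloor k/K\rfloor$ blocks *complete*. In each complete block, choose a sign vector $\eta\in\{\pm1\}^m$ and place the $K$ indices $(\eta\circ y)/\sqrt m$, $y\in\mathcal C$, where $\circ$ is the coordinatewise product. These account for more than $k/2$ indices. Any remaining indices are fixed distinct elements of $\mathcal C/\sqrt m$ in the last block.

Write $B^\eta$ for the resulting matrix, where $\eta$ now lists the signs of all complete blocks. Let $B^0$ be the matrix with all signs equal to $+1$. The coherence of $B^\eta$ is at most $\psi$. Since $D\ge2$, we have $\|B^\eta\|_{\rm op}^2=K/m\le\sigma$. So $B^\eta\in\mathcal B(\psi,\sigma)$.

**Indistinguishability.** Let $p$ be a polynomial of degree at most $D$, and let $\zeta$ be uniform on $\{\pm1\}^m$. Property 2 of Lemma A.1 gives, for every $x\in\mathbb R^m$,
$$
\frac1K\sum_{y\in\mathcal C}p\big(\langle\eta\circ y,x\rangle/\sqrt m\big)=\mathbb E\,p\big(\langle\zeta,x\rangle/\sqrt m\big). \tag{15}
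$$
The right side does not depend on $\eta$.

Give all components the same $(D,R)$-polynomial link. By (15), the conditional laws of $Y$ given $X$ under $B^\eta$ and $B^0$ coincide whenever the projections of $X$ on all columns of both matrices lie in $[-R+1,R-1]$. The total variation distance between the two laws of the sample is therefore at most $4nke^{-(R-1)^2/2}$. This is at most $1/5$ if
$$
n\le\frac{e^{(R-1)^2/2}}{20k}. \tag{16}
$$

**Part (a) under (16).** Draw $\eta$ uniformly, but first run the estimator on data from $B^0$. Its output is then independent of $\eta$. Say that an index of $B^\eta$ is *hit* if its absolute inner product with some output vector exceeds $\psi$.

An output vector can hit indices only in blocks on which its norm exceeds $\psi$, and there are at most $\psi^{-2}$ such blocks. By Hoeffding's inequality, it hits a given index in a complete block with probability at most $2e^{-m\psi^2/2}\le2\sigma^{-5}$. The expected number of hit indices in complete blocks is thus at most
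$$
k\cdot\psi^{-2}\cdot K\cdot2\sigma^{-5}\le2k\sigma^{-2}.
$$
By Markov's inequality, with probability at least $1-12\sigma^{-2}\ge19/20$, fewer than $k/6$ of them are hit. In that case at least $k/3$ indices are missed.

Generating the data from $B^\eta$ instead changes this probability by at most $1/5$. So for some $\eta$, it is at least $3/4$. A missed index has distance at least $\sqrt{2-2\psi}\ge1$ from every output vector.

**Part (b) under (16).** For the links of Lemma A.2 in settings I and III, each relevant polynomial is a constant plus an odd polynomial. The right side of (15) is then constant in $x$. The total variation bound therefore also holds between $B^0$ and any matrix obtained by rotating its first block within that block's coordinates.

Rotate in a plane containing $\beta_1^0$ so that this index moves by exactly $\delta$, and call the result $B'$. It lies in $\mathcal B(\psi,\sigma)$, and no index moves by more than $\delta$. Distinct columns of $B^0$ are at distance at least one, so $\min_j\operatorname{dist}(\beta_1',\beta_j^0)=\delta$. No output can therefore have error below $\delta/2$ for both $B^0$ and $B'$. The two success probabilities sum to at most $6/5$, so one of them is at most $3/5$.

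**The link.** Let $N$ be the largest odd integer not exceeding $D/3$, and let $\tau=2\omega$. For small $\gamma_0$, Lemma A.2 gives a $(D,R)$-polynomial link satisfying Assumption 3.1, with $R=N/(2\omega)$. In setting II, this uses $\log(1/\tau)\ge\frac13\log(1/\gamma)$. For large $L_0$, we have $N\ge L/100$, so the hypothesis on $n$ implies (16) when $c$ is small. ∎

### A.6 Proof of Theorem 3.5

In both models $\|Y\|_{\psi_1}\le1$. Gaussian hypercontractivity states that $\|h_\ell(\xi)\|_p\le(p-1)^{\ell/2}$ for $p\ge2$. With Hölder's inequality, it gives
$$
\|Yh_\ell(\langle w,X\rangle)\|_2\le\|Y\|_{2\ell+2}\,\|h_\ell(\xi)\|_{2+2/\ell}\le e(2\ell+2).
$$
By Chebyshev's and Hoeffding's inequalities, a median of $G\le n$ group means of a variable with variance $v$ has error at most $3\sqrt{vG/n}$ with probability at least $1-e^{-G/8}$. Algorithm 1 computes at most $R^3(5R^3)^d$ such medians. By (3) and a union bound, with probability at least $1-e^{-2d}$, all of them satisfy $|\hat T_\ell(w)-T_\ell(w)|\le\varepsilon$.

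On this event, the true parameters are feasible in step 3. The difference $\Delta_\ell$ between $T_\ell$ and the fitted tensor is at most $2\varepsilon$ in absolute value on $\mathcal N_\ell$. Since $w\mapsto\Delta_\ell(w)$ is $\ell\|\Delta_\ell\|_{\rm op}$-Lipschitz on the unit ball, we get $\|\Delta_\ell\|_{\rm op}\le4\varepsilon$.

Suppose that $D\ge D_2$ and every $\varphi_j$ satisfies (6). For each $j$, apply Lemma A.4 at an order attaining the maximum in (6). Each $\beta_j$ then lies within distance $\delta=32R^3e^{R^2/4}\varepsilon$ of an output vector. If $\delta<1/2$, different indices are matched to different outputs, so $\operatorname{Err}\le\delta$. Otherwise $\operatorname{Err}\le\sqrt2\le3\delta$. Hence
$$
\operatorname{Err}\le CR^7e^{R^2/4}\,k\sqrt{d/n}. \tag{17}
$$
This bound is trivial when $n<G$. If we assume only $D\ge D_1$, it holds with $k^{3/2}$ in place of $k$.

Now take $D=D_2\le C(1+L)$. In settings I and III, take $R$ from parts (a) and (b) of Theorem 3.4, respectively.

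In setting II, first replace $Y$ by $\max\{-1,\min\{1,Y/M\}\}$ with $M=C\log(1/\gamma)$. The result is a bounded mixture with the same indices. Taking $p=M/e\ge2$ gives
$$
\mathbb E\big[Z_j^2\mathbf 1\{|Z_j|>M\}\big]\le M^{2-p}p^p=M^2e^{-M/e}\le\gamma^2/24 .
$$
Since $\mathbb EH_3(\xi)^2=6$, the Cauchy–Schwarz inequality shows that the new mean functions have third-order signal at least $\gamma/(2M)$. Take $R$ from Theorem 3.4(a) at this signal level.

In all three settings $R\le C(1+L)/\omega$, and (17) proves the theorem. ∎

### A.7 Proof of Theorem 3.8

The hypotheses force $L\to\infty$.

**Upper bound.** Fix $\tau<\tau_\gamma$. Take $D=\max\{D_1,\lceil L\rceil\}=(1+o(1))L$ and $R=D/\tau$. By Theorem 3.4(c) and the $k^{3/2}$ version of (17), we have $n^*\le Ck^3dR^{14}e^{R^2/2}$. Hence $\limsup L^{-2}\log n^*\le1/(2\tau^2)$.

**Lower bound.** Fix $\tau\in(\tau_\gamma,1)$. Since $\log\log\sigma=o(\log(1/\psi))$, the integer $D$ of Lemma A.1 is at least $(1-o(1))L$. Let $N$ be the largest odd integer not exceeding $D$, and put $R=N/\tau$. The link of Lemma A.2 for setting I is $(D,R)$-polynomial and eventually has $\Gamma[\varphi]\ge\gamma$. The proof of part (a) in §A.5 then shows that $n^*$ exceeds the right side of (16). Hence $\liminf L^{-2}\log n^*\ge1/(2\tau^2)$.

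Letting $\tau\to\tau_\gamma$ in both bounds completes the proof. ∎
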